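# Robust Decidability of Sampled-Data Control with Few Disturbance Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data control with temporal logic specifications is decidable up to a gap in the size of a disturbance that can push the state in every direction. We ask what happens when the disturbance acts only along given vector fields $g_1,\dots,g_k$ on $\mathbb R^n$, as actuator errors do. Suppose these fields are rational polynomials and pointwise independent, and the drift is given by an approximation program. We prove that the problem is decidable for all $C^2$ drifts if and only if the $g_i$ and the brackets $[g_i,g_j]$ span $\mathbb R^n$ at every point, and for all Lipschitz drifts if and only if $k=n$. The positive part comes from a robustly complete abstraction, which exists under a weaker spanning condition along trajectories. Longer brackets do not suffice even for exactly given dynamics: the problem is undecidable for a fixed quadratic system whose disturbance fields span $\mathbb R^n$ with brackets of length at most three. We apply the positive result to a car with errors in speed and yaw rate.

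## I. Introduction

Finite abstractions reduce the control of a nonlinear system under a temporal logic specification to a game on a graph [2], [3]. When that game is lost, one would like to conclude something about the original system. Liu [1] obtained such a conclusion for $x'\in f(x,u)+\delta\mathbb B$, where $\mathbb B$ is the unit ball. Given $\delta_2>\delta_1$, his procedure either finds a sample-and-hold controller that tolerates disturbances of size $\delta_1$, or reports that none tolerates size $\delta_2$ under slightly tightened labels.

The second answer is only as meaningful as the disturbance model. The example in [1] is a car, and the ball $\delta\mathbb B$ lets a parked car slide sideways. In a mechanical system it lets the position change while the velocity is zero. A task that fails against such disturbances may be feasible against all those that actually occur.

We therefore ask: *along which directions must the disturbance act for robust decidability to hold?* A natural guess is that the disturbance fields should be bracket generating, so that they can indirectly move the state in every direction. This guess is wrong. We prove the following, for a given sampling period.

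- For $C^2$ drifts, the problem is decidable if the disturbance fields and their first brackets, transported along each trajectory, span the state space (Theorem 2).
- For pointwise independent rational polynomial fields, decidability for all computable $C^2$ drifts holds exactly when the fields and their first brackets span at every point (Theorem 3). About $\sqrt{2n}$ channels are therefore necessary and sufficient.
- With brackets of length three, the problem can be undecidable even for a fixed quadratic system with rational coefficients (Theorem 4).

### A. Related work

The principle that perturbations restore decidability goes back at least to Fränzle [4] and Asarin and Bouajjani [5]. Robustly complete synthesis is developed in [6] for discrete time and in [1], [7] for sampled data. These works perturb every coordinate. We take from [1] the problem and the idea of absorbing rounding errors into the disturbance gap. There the error is spread along a straight line, which is impossible with fewer than $n$ channels. Another route to completeness, through controllability, is studied in [8], and robustness margins of symbolic controllers are studied in [9].

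The analytic tools come from geometric control. Colonius and Kliemann [10] use an inner-pair condition to replace trajectories with small jumps by true trajectories with a larger control range. Our spanning condition excludes trajectories that satisfy Goh's condition [11]. Openness of the endpoint map in the absence of such trajectories is due to Agrachev and Sarychev [12]; see [13] for quantitative second-order open mapping theorems. We need a radius that is computable and uniform over all bounded measurable disturbances, and we prove this version directly.

The negative results use the one-sided quadratic terms familiar from Martinet-type examples [14]. Agrachev and Lee [15] used such terms to show that bracket generation does not imply continuity of optimal costs. Exponential encoding of counters is standard for hybrid automata [16]. To our knowledge, the threshold for decidability and the counter simulation under bracket-generating disturbances are new.

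## II. Problem formulation

### A. Control system with disturbance channels

We write $|\cdot|$ for the maximum norm and $\mathbb B$ for its closed unit ball. The system $\mathcal S_\delta$ is

$$x'=f(x,u)+G(x)d(t),\qquad u\in U,\quad |d(t)|\le\delta, \tag{1}$$

where $x\in\mathbb R^n$, $d$ is measurable, and (1) holds almost everywhere. We call $f$ the *drift* and $G=(g_1,\dots,g_k)$ the *frame*. The columns of $G$ are linearly independent at every point. The setting of [1] is $G=I$.

A *sample-and-hold strategy* $\sigma$ with period $T$ applies the input $\sigma(x(0),x(T),\dots,x(iT))\in U$ on $[iT,(i+1)T)$.

### B. Specifications and labelling function

Let $\varphi$ be a negation-free formula of linear temporal logic without the next operator, interpreted in continuous time (see the Appendix). Negated propositions are treated as new propositions. A labelling function $L$ assigns to each state the propositions true there. Its $\varepsilon$-strengthening is $L_\varepsilon(x)=\bigcap_{y\in x+\varepsilon\mathbb B}L(y)$.

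We fix a domain $X$ and an initial set $X_0\subset X$. The formula always has the conjunct $\Box X$, where $X$ also denotes the proposition true exactly on $X$. A strategy *realizes* $(\varphi,L)$ for $\mathcal S_\delta$ if all controlled trajectories from $X_0$ exist for all time and satisfy $(\varphi,L)$.

We use two facts, proved in the Appendix.

- **(F1)** If $|x(t)-z(t)|\le r$ for all $t$ and $z\vDash(\varphi,L_{\varepsilon+r})$, then $x\vDash(\varphi,L_\varepsilon)$.
- **(F2)** A signal that is constant on each interval $[j\tau,(j+1)\tau)$ satisfies $\varphi$ if and only if its sequence of values does so in discrete time.

### C. Robust decidability

**Problem 1.** Given the data above and rational numbers $T>0$, $\delta_2>\delta_1\ge0$ and $\varepsilon>0$, output one of the following statements, which must be true.

- **(Y)** Some strategy with period $T$ realizes $(\varphi,L)$ for $\mathcal S_{\delta_1}$.
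- **(N)** No strategy with period $T$ realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_{\delta_2}$.

**Assumption 1.** The sets $X$ and $X_0$ are compact rational boxes, and $U$ is a finite union of such boxes, possibly points. Propositions hold on semialgebraic sets with rational coefficients. The maps $f$ and $G$ are *computable*: they are given by programs that evaluate them to any accuracy. The frame is $C^2$ and the drift is locally Lipschitz. A given rational number $K$ bounds $f$, its Lipschitz constant, $G$, and the first two derivatives of $G$ on $(X+\mathbb B)\times\operatorname{conv}U$. For a *$C^2$ drift*, $K$ also bounds the second derivatives of $f$.

Trajectories that leave $X$ violate $\varphi$. In Sections III and IV we therefore multiply $f$ and $G$ by a cut-off equal to one on $X+\frac12\mathbb B$, and assume that the bounds hold for all $x$.

### D. Rank conditions

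Let $[g,h]=Dh\,g-Dg\,h$, and let $\mathcal Z$ consist of the fields $g_i$ and $[g_i,g_j]$. The frame has *step at most two* if $\mathcal Z$ spans $\mathbb R^n$ at every point.

An *arc* is a trajectory $x:[0,T]\to X$ of $\mathcal S_{\delta_1}$, together with its constant input $u$ and its disturbance $d$. Let $\Phi$ be the transition matrix of

$$A(t)=D_xf(x(t),u)+\sum_i d_i(t)Dg_i(x(t)).$$

**Definition 1.** A system with $C^2$ drift satisfies the *spanning condition* if, for every arc, the vectors $\Phi(T,t)Z(x(t))$ with $t\in[0,T]$ and $Z\in\mathcal Z$ span $\mathbb R^n$.

**Proposition 1.** The spanning condition holds in each of the following cases.

1. The frame has step at most two.
2. The fields in $\mathcal Z$ and the fields $[f(\cdot,u),g_i]$ together span $\mathbb R^n$ at every $(x,u)\in X\times U$.
3. $f=Ax+Bu$, $G$ is constant, and $(A,G)$ is controllable.

*Proof.* In case 1, take $t=T$. In case 3, the vectors include the columns of $e^{A(T-t)}G$.

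In case 2, let a row vector $\lambda$ annihilate all the vectors, and put $\lambda(t)=\lambda\Phi(T,t)$. Differentiating $\lambda(t)g_i(x(t))=0$ gives

$$\lambda(t)\Big([f,g_i]+\sum_jd_j[g_j,g_i]\Big)=0$$

almost everywhere. Thus $\lambda(t)$ also annihilates $[f,g_i]$, and $\lambda=0$. ∎

## III. Transition systems and finite abstractions

In this section and the next, $C$ and the constants in $O(\cdot)$ are computable from $n,k,K,T,\delta_1$. Norms of signals are taken on $[0,T]$.

### A. Dependence on the disturbance

The first lemma shows that finitely many disturbance signals approximate all of them.

**Lemma 1.** Let $x,z$ solve (1) on $[0,T]$ with constant inputs $u,\tilde u$ and disturbances $d,d+v$ bounded by $\delta_1+1$. Put $w(t)=\int_0^tv$. Then

$$\|z-x\|_\infty\le C\big(|z(0)-x(0)|+|\tilde u-u|+\|w\|_\infty\big).$$

*Proof.* Let $\xi=z-x-G(x)w$ and $\dot G=\frac d{dt}G(x(t))$. Then

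$$\xi'=f(z,\tilde u)-f(x,u)+(G(z)-G(x))(d+v)-\dot Gw.$$

Hence $|\xi'|\le C(|\xi|+|w|+|\tilde u-u|)$, and Gronwall's inequality applies. ∎

### B. Abstraction

Choose a rational $\rho>0$ such that the corners of $X_0$ lie in $\rho\mathbb Z^n$. Let $Q=X\cap\rho\mathbb Z^n$, and let $\hat U\subset U$ be a finite rational $\rho$-net. Let $D$ be a finite set of rational step functions, bounded by $\delta_1$, whose primitives approximate the primitive of every disturbance of $\mathcal S_{\delta_1}$ within $\rho$ on $[0,T]$. Averaging over short intervals and rounding gives such a set.

Choose $\tau=T/N$ so that trajectories of $\mathcal S_{\delta_1}$ move at most $\rho/2$ in time $\tau$. For $(q,a,d)\in Q\times\hat U\times D$, consider the trajectory from $q$ with input $a$ and disturbance $d$. Compute rational points $r_0,\dots,r_N$ within $\rho/2$ of its values at $0,\tau,\dots,T$. We call the step function $r(t)=r_{\lfloor t/\tau\rfloor}$ the *record* of $(q,a,d)$.

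By Lemma 1, there is a computable rational $C_1$, independent of $\rho$, such that

$$\|x-r\|_\infty\le C_1\rho \tag{2}$$

whenever $x$ is a trajectory of $\mathcal S_{\delta_1}$ whose initial state, input and disturbance primitive are each within $\rho$ of those of $(q,a,d)$.

**Definition 2.** The transition system $\mathcal T_\rho$ has states $Q$, initial states $Q\cap X_0$, and actions $\hat U$. An action $a$ is *admissible* at $q$ if $r_j+\frac\varepsilon2\mathbb B\subset X$ for all $j$ and all records of triples $(q,a,d)$. In that case, each such record gives a transition to every $q'\in Q$ with

$$|q'-r_N|\le(C_1+1)\rho. \tag{3}$$

This transition carries the word $L_{\varepsilon/2}(r_0)\cdots L_{\varepsilon/2}(r_{N-1})$.

A strategy $\mu(q_0,\dots,q_i)$ for $\mathcal T_\rho$ sees the states but not the words. It *wins* if it plays only admissible actions and, along every resulting execution, the concatenated word satisfies $\varphi$.

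**Remark 1.** In [1], period $T$ is handled through a shorter period and a dwell time. A dwell-time strategy sees intermediate samples, so it may know which region was visited between two multiples of $T$. Hiding the words keeps this information from the controller.

**Proposition 2.** One can decide whether $\mathcal T_\rho$ has a winning strategy, and construct a finite-memory one if it does.

*Proof.* A nondeterministic Büchi automaton can read $q_0a_0q_1a_1\cdots$, guess the word of each transition, and run an automaton for $\neg\varphi$ on these words [17]. The winning sequences of states and actions therefore form an effectively $\omega$-regular set. Finite games with such winning sets are effectively solvable with finite-memory strategies [18]. ∎

**Proposition 3 (Soundness).** Suppose $(C_1+1)\rho\le\varepsilon/2$. A winning strategy $\mu$ for $\mathcal T_\rho$ yields a strategy with period $T$ that realizes $(\varphi,L)$ for $\mathcal S_{\delta_1}$.

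*Proof.* Round $x(iT)$ to a nearest point $q_i\in\rho\mathbb Z^n$ and apply $a_i=\mu(q_0,\dots,q_i)$. Then $q_0\in Q\cap X_0$.

Suppose $q_0,\dots,q_i$ is a $\mu$-controlled path. By (2), the next piece of $x$ is within $C_1\rho$ of the record of $(q_i,a_i,d)$ for some $d\in D$. So $q_{i+1}$ satisfies (3), and it lies in $X$ because $a_i$ is admissible.

By induction we obtain a $\mu$-controlled execution whose concatenated record is within $\varepsilon/2$ of $x$. Now apply (F2) and (F1). ∎

## IV. Robustly complete abstraction and robust decidability

In this section we assume Assumption 1 and one of the following.

- **(H1)** The drift is $C^2$ and the spanning condition holds.
- **(H2)** $k=n$.

### A. Robustly complete abstraction

We must show that a slightly stronger disturbance can reproduce the rounding error in (3) exactly. We first make the spanning condition quantitative.

**Lemma 2.** Under (H1), one can compute a rational $\Delta>0$ with the following property. Every arc admits times $t_1,\dots,t_n$ and fields $Z_1,\dots,Z_n\in\mathcal Z$ such that the matrix $M$ with columns $\Phi(T,t_l)Z_l(x(t_l))$ has $|\det M|\ge\Delta$.

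The proof is in the Appendix.

**Lemma 3 (Steering).** Under (H1) or (H2), one can compute a rational $c>0$ with the following property. For every arc $x$, every $s\in(0,1]$ and every $y$ with $|y-x(T)|\le cs^2$, there is a trajectory $z$ of $\mathcal S_{\delta_1+s}$ with the same input such that

$$z(0)=x(0),\qquad z(T)=y,\qquad\|z-x\|_\infty\le s.$$

*Proof.* Under (H2) we use the interpolation of [1], namely $z(t)=x(t)+\frac tT(y-x(T))$. If $|y-x(T)|\le\frac12$, its disturbance $G(z)^{-1}(z'-f(z,u))$ differs from $d$ by at most $C'|y-x(T)|$. Here $C'$ is computable from the data and a bound for $G^{-1}$ on $X+\frac12\mathbb B$. Take $c=\min(\frac12,1/C')$.

Now assume (H1), and take $t_l$, $Z_l$ and $M$ from Lemma 2.

*Step 1: the variations.* Let $\theta\le1$ be small, and cut $[0,T]$ into at least $n$ windows of length $4(n+1)\theta$. Choose distinct windows $J_1,\dots,J_n$ with $J_l$ within $C\theta$ of $t_l$. This can be done greedily, by taking $J_l$ among $n$ consecutive windows of which one contains $t_l$. Put

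$$E(t)=A(t)G(x(t))-\dot G(t).$$

Suppose $Z_l=[g_i,g_j]$. Cut $J_l$ into $n+1$ slots of length $4\theta$. Let $\chi_\nu$ vanish outside slot $\nu$, and on that slot take the values $e_i,e_j,-e_i,-e_j$ in this order, each for time $\theta$. Its primitive $W_\nu$ also vanishes outside the slot. The $n+1$ vectors $\int_0^T\Phi(T,t)E(t)W_\nu(t)\,dt$ are linearly dependent. So there are numbers $a_\nu$ with $\sum a_\nu^2=1$ and

$$\int_0^T\Phi(T,t)E(t)\sum_\nu a_\nu W_\nu(t)\,dt=0. \tag{4}$$

Set $v_l^+=\sum a_\nu\chi_\nu$. Define $v_l^-$ by the same construction with $i$ and $j$ exchanged.

For $p\in[-1,1]^n$, define

$$v=s\sum_{l:\ Z_l\text{ a bracket}}\sqrt{|p_l|}\;v_l^{\operatorname{sgn}p_l},\qquad \bar v=s^2\theta^2\sum_{l:\ Z_l=g_{i(l)}}p_l\,e_{i(l)}\frac{\mathbf 1_{J_l}}{|J_l|},$$

where terms with $p_l=0$ vanish. Both signals depend continuously on $p$ in $L^\infty$. The windows do not overlap, so $|v+\bar v|\le s$. With $w(t)=\int_0^tv$, we have $w(T)=0$ and

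$$\|v\|_1\le Cs\theta,\quad\|w\|_\infty\le s\theta,\quad\|w\|_1\le Cs\theta^2,\quad\|\bar v\|_1\le Cs^2\theta^2. \tag{5}$$

Let $z=z_p$ be the trajectory from $x(0)$ with disturbance $d+v+\bar v$.

*Step 2: the endpoint.* Put $\zeta=z-x$ and $\xi=\zeta-G(x)w$. Then $\xi(0)=0$ and

$$\xi'=f(z,u)-f(x,u)+(G(z)-G(x))(d+v)+G(z)\bar v-\dot Gw. \tag{6}$$

Thus $|\xi'|\le C(|\xi|+|w|+|\bar v|)$. By Gronwall's inequality and (5),

$$\|\xi\|_\infty\le Cs\theta^2,\qquad\|\zeta\|_\infty\le Cs\theta. \tag{7}$$

Expand (6) to first order in $\zeta$ and substitute $\zeta=\xi+G(x)w$. With all fields evaluated at $x(t)$, this gives

$$\xi'=A\xi+G\bar v+Ew+\sum_{i,j}v_iw_j\,Dg_i\,g_j+R, \tag{8}$$

where

$$|R|\le C\big(|v||\xi|+|\bar v||\zeta|+|\xi|^2+|w|^2\big).$$

By (5) and (7), $\|R\|_1\le Cs^2\theta^3$.

Apply variation of constants to (8). The term $Ew$ contributes zero by (4). The functions $\Phi(T,t)g_i(x(t))$ and $\Phi(T,t)(Dg_i\,g_j)(x(t))$ are $C$-Lipschitz in $t$. Freezing them at $t_l$ on each $J_l$ therefore costs at most

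$$C\theta\big(\|\bar v\|_1+\|v\|_1\|w\|_\infty\big)\le Cs^2\theta^3.$$

For a single loop $\chi$ with values $e_i,e_j,-e_i,-e_j$ and primitive $W$, the components satisfy

$$\int\chi_jW_i=\theta^2,\qquad\int\chi_iW_j=-\theta^2,\qquad\int\chi_iW_i=\int\chi_jW_j=0.$$

With frozen coefficients, the loop therefore contributes $\theta^2\Phi(T,t_l)[g_i,g_j](x(t_l))$. Since $\sum a_\nu^2=1$, a bracket window contributes $s^2\theta^2p_l$ times column $l$ of $M$. Each remaining window contributes the same expression through $\bar v$. As $\xi(T)=\zeta(T)$, we obtain

$$z_p(T)=x(T)+s^2\theta^2Mp+O(s^2\theta^3), \tag{9}$$

uniformly in $p$, $s$ and the arc.

*Step 3: a fixed point.* Let $|y-x(T)|\le s^2\theta^3$. We have $|M^{-1}|\le C/\Delta$, so by (9) the continuous map

$$p\mapsto p-(s\theta)^{-2}M^{-1}(z_p(T)-y)$$

has norm at most $C\theta/\Delta$ on $[-1,1]^n$. Choose a rational $\theta$ such that $C\theta/\Delta\le1$ here and $C\theta\le1$ in (7). Brouwer's theorem gives $p$ with $z_p(T)=y$, and (7) gives $\|z_p-x\|_\infty\le s$. Take $c=\theta^3$. ∎

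**Theorem 1 (Robust completeness).** Assume (H1) or (H2). Put $s=\min(1,\delta_2-\delta_1,\varepsilon/4)$ and let

$$(2C_1+1)\rho\le\min(cs^2,\varepsilon/4). \tag{10}$$

If a strategy with period $T$ realizes $(\varphi,L_\varepsilon)$ for $\mathcal S_{\delta_2}$, then $\mathcal T_\rho$ has a winning strategy.

*Proof.* Let $\sigma$ be such a strategy. Put $u_i=\sigma(q_0,\dots,q_i)$, and let $\mu$ play a nearest point $a_i\in\hat U$.

Along any $\mu$-controlled execution, we construct a $\sigma$-controlled trajectory $z$ of $\mathcal S_{\delta_2}$ that satisfies $z(iT)=q_i$ and stays within $\varepsilon/2$ of the concatenated record. Start with $z(0)=q_0\in X_0$, and suppose $z$ is defined up to time $iT$.

For $d\in D$, let $x$ be the trajectory from $q_i$ with input $u_i$ and disturbance $d$, and let $r$ be the record of $(q_i,a_i,d)$. Appending $x$ to $z$ gives an initial part of a $\sigma$-controlled trajectory. Hence $x(t)+\varepsilon\mathbb B\subset X$ for all $t\in[0,T]$, and in particular $x$ is an arc. By (2) and (10), $\|x-r\|_\infty\le\varepsilon/4$. This holds for every $d\in D$, so $a_i$ is admissible.

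Now let the next transition use this record and lead to $q_{i+1}$. By (2), (3) and (10),

$$|q_{i+1}-x(T)|\le(2C_1+1)\rho\le cs^2.$$

Lemma 3 gives a trajectory of $\mathcal S_{\delta_2}$ with input $u_i$ from $q_i$ to $q_{i+1}$. It stays within $s+\varepsilon/4\le\varepsilon/2$ of $r$. Append it to $z$.

The complete trajectory $z$ satisfies $(\varphi,L_\varepsilon)$. By (F1) and (F2), the word of the execution satisfies $\varphi$. ∎

### B. Robust decidability

**Theorem 2 (Robust decidability).** An algorithm solves Problem 1 on all instances satisfying Assumption 1 and either (H1) or (H2). When it answers (Y), it returns a finite-memory strategy.

*Proof.* Compute $c$, choose $\rho$ as in (10), and solve $\mathcal T_\rho$ by Proposition 2. If there is a winning strategy, Proposition 3 gives (Y). Otherwise Theorem 1 gives (N). ∎

## V. Limits of robust decidability

### A. Necessity of the rank condition

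Failure of the rank condition at a single point is enough to make the problem unsolvable.

**Proposition 4.** Fix a computable $C^2$ frame $G$, a point $p$ with computable coordinates, and any rational $T>0$ and $\delta_2>\delta_1\ge0$.

1. If $k<n$, no algorithm solves Problem 1 for $G$ and all computable Lipschitz drifts.
2. If $\mathcal Z$ does not span $\mathbb R^n$ at $p$, no algorithm solves it for $G$ and all computable $C^\infty$ drifts.

Both statements hold for a fixed safety specification and drifts independent of $u$.

*Proof.* Let $\nu\in\{1,2\}$ be the number of the case. We first find a polynomial $h$ with

$$h(p)=0,\qquad\nabla h(p)\ne0,\qquad\nabla h(x)\cdot g_i(x)=O(|x-p|^\nu)\quad\text{for all }i. \tag{11}$$

In case 1, take $h=\lambda\cdot(x-p)$, where $\lambda\neq0$ is orthogonal to all $g_i(p)$.

In case 2, take $\lambda\ne0$ orthogonal to all fields of $\mathcal Z$ at $p$, and put $\eta_i=-Dg_i(p)^\top\lambda$. Then

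$$\eta_i\cdot g_j(p)-\eta_j\cdot g_i(p)=\lambda\cdot[g_i,g_j](p)=0.$$

Extend the $g_i(p)$ to a basis. In this basis, the equations $Hg_i(p)=\eta_i$ prescribe the first $k$ columns of a bilinear form, and their upper $k\times k$ block is symmetric. So these equations have a symmetric solution $H$. Put

$$h=\lambda\cdot(x-p)+\tfrac12(x-p)^\top H(x-p).$$

The $C^2$ function $\nabla h\cdot g_i$ vanishes at $p$, and its gradient there is $Hg_i(p)-\eta_i=0$. This proves (11). The coefficients of $h$ can be taken computable, since computable reals form a field.

Complete $h$ by $n-1$ affine functions $y$, with computable coefficients and vanishing at $p$, to local coordinates $(h,y)$. Write $\|y\|$ for the Euclidean norm. Choose $r\le1$ such that the chart contains $\{|h|\le r,\ \|y\|\le r\}$. By (11), there is $C_2$ such that, on this set, the disturbance of $\mathcal S_{\delta_2}$ adds at most $C_2(|h|^\nu+\|y\|^\nu)$ to $h'$ in absolute value, and at most $C_2$ to $y'$ in norm.

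Fix a rational $\Gamma>\max(3C_2,2C_2/r)$. For $\kappa\in[0,1]$, define $f_\kappa$ on this set by

$$h'=\Gamma(\|y\|^\nu-|h|^\nu)-\kappa,\qquad y'=-\Gamma y,$$

and extend it using a computable smooth cut-off. This drift is Lipschitz for $\nu=1$ and $C^\infty$ for $\nu=2$, with bounds independent of $\kappa$.

For $\kappa=0$, the set $V=\{0<h<r,\ \|y\|<r/2\}$ is invariant under $\mathcal S_{\delta_2}$. Indeed, where $\|y\|=r/2$ we have

$$\|y\|'\le-\Gamma r/2+C_2<0.$$

Where $h=r$ and $\|y\|\le r/2$ we have

$$h'\le r^\nu(-\Gamma+3C_2)/2<0.$$

Both inequalities persist near these faces. Finally, $h'\ge-2\Gamma h$ in $V$, so $h$ stays positive.

For $\kappa>0$, the undisturbed trajectory from $(h,y)=(r/2,0)$ has $y=0$ and $h'\le-\kappa$ until it reaches $(-r/2,0)$.

In the original coordinates, let $X_0\subset V$ be a small rational box containing the first of these two points. Let $O$ be a small rational box that contains the second and is disjoint from $\overline V$. Choose $X$ and $\varepsilon$ with

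$$X_0+\varepsilon\mathbb B\subset V,\qquad V+\varepsilon\mathbb B\subset X\setminus O.$$

The specification is to remain in $X\setminus O$. Then (N) is false for $\kappa=0$, and (Y) is false for $\kappa>0$.

Given a Turing machine, let $\kappa=2^{-t}$ if it halts at step $t$, and $\kappa=0$ if it never halts. Simulating $j$ steps determines $\kappa$ within $2^{-j}$, so we can write a program for $f_\kappa$. An algorithm for Problem 1 would then decide halting. ∎

Together with Theorem 2, this gives the exact threshold.

**Theorem 3 (Threshold).** Let $G$ be a polynomial frame on $\mathbb R^n$ with rational coefficients and pointwise independent columns. Under Assumption 1:

1. Problem 1 is solvable for $G$ and all Lipschitz drifts if and only if $k=n$.
2. Problem 1 is solvable for $G$ and all $C^2$ drifts if and only if $G$ has step at most two.

*Proof.* Sufficiency follows from Theorem 2 and Proposition 1. Necessity in part 1 is Proposition 4.

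For part 2, the points where $\mathcal Z$ fails to span form a real algebraic set defined over $\mathbb Q$. If it is nonempty, it contains a point with algebraic, hence computable, coordinates. Proposition 4 applies there. ∎

**Corollary 1.** Among the frames in Theorem 3, the least number of channels that makes Problem 1 solvable for all $C^2$ drifts is the least $k$ with $k(k+1)/2\ge n$.

*Proof.* The span of $\mathcal Z$ has dimension at most $k+\binom k2$.

Conversely, use coordinates $x_1,\dots,x_k$, together with coordinates $x_{ji}$ for $n-k$ chosen pairs $j<i$. Put $g_i=\partial_i+\sum_jx_j\partial_{ji}$, summing over the chosen pairs. Then $[g_j,g_i]=\partial_{ji}$ for each chosen pair. ∎

### B. Undecidability for exactly given dynamics

Proposition 4 uses the fact that finitely many approximate evaluations cannot distinguish $f_0$ from $f_\kappa$ for small $\kappa$. The next theorem shows that exact knowledge of the dynamics does not remove the obstruction.

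**Theorem 4 (Undecidability at step three).** There are a system (1), a formula and a labelling function with the following properties.

- $f$ and $G$ are rational polynomials of degree at most two, and $U$ is finite.
- The $g_i$ and their brackets of length at most three span $\mathbb R^n$ everywhere.
- With $T=1$, $\delta_1=0$ and $\delta_2=\frac12$, no algorithm solves Problem 1 on all inputs $(X_0,\varepsilon)$.

*Proof.* We store each counter of a machine twice. The disturbance will be able to hide evidence of an illegal move, but never to create such evidence.

*Step 1: the machine.* Fix a deterministic two-counter machine whose halting is undecidable as a function of the initial counters [19]. Each instruction increments a counter, or tests a counter and decrements it if it is nonzero. By inserting jumps that change no counter, we arrange two things. No edge of the flow graph is a loop. The zero branch of each test passes through its own *zero location*.

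Encode a configuration as $c\in\mathbb Z^m$, consisting of the two counters and the indicator vector of the location. Each edge of the flow graph adds a fixed vector in $\{-1,0,1\}^m$. Let $U$ consist of these vectors and $\mathbf 1=(1,\dots,1)$.

Call $c$ *forbidden* if one of the following holds:

- some $c_i\le-1$;
- $c_{\rm halt}\ge1$;
- $c_\ell\ge1$ and $c_j\ge1$, where $\ell$ is the zero location of a test on counter $j$.

From a configuration of the run, adding any element of $U$ other than the machine's next step gives a forbidden vector. So an infinite input sequence that avoids forbidden vectors exists exactly when the machine does not halt.

*Step 2: the system.* For $i=1,\dots,m$, let

$$\begin{aligned}b'&=-b+d_0,\\ \alpha_i'&=-\alpha_i+d_i,& y_i'&=-u_iy_i+b^2(1+d_i),\\ \beta_i'&=-\beta_i+d_{m+i},\qquad& z_i'&=-u_iz_i+b^2(1+d_{m+i}).\end{aligned}$$

The disturbance fields are

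$$g_0=\partial_b,\qquad g_i=\partial_{\alpha_i}+b^2\partial_{y_i},\qquad g_{m+i}=\partial_{\beta_i}+b^2\partial_{z_i}.$$

They are pointwise independent. Moreover, $[g_0,[g_0,g_i]]=2\partial_{y_i}$ and $[g_0,[g_0,g_{m+i}]]=2\partial_{z_i}$, which proves the bracket condition.

Let $X=[-11,11]^{4m+1}$. Call a state *bad* if some $z_i\le-2$, or $y_{\rm halt}\le0.4$, or $y_\ell\le0.4$ and $y_j\le0.4$ for a pair $(\ell,j)$ as above. The proposition $\mathsf{safe}$ holds at states that are not bad. The proposition $\mathsf{off}$ holds when some $y_i+z_i\ge1$. Put

$$\varphi=\Box X\wedge(\Box\,\mathsf{safe}\vee\Diamond\,\mathsf{off}).$$

Given the initial configuration $c(0)$, let $x^*$ be the state with $b=\alpha_i=\beta_i=0$ and $y_i=-z_i=e^{-c_i(0)}$. Compute a rational box $X_0\ni x^*$ and a rational $\varepsilon\le0.1$ so small that, on $X_0+\varepsilon\mathbb B$, we have $|b|,|\alpha_i|,|\beta_i|\le\frac12$, and $y_i,z_i$ are within ten percent of their values at $x^*$. Write $c(t)=c(0)+\int_0^tu$.

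*Step 3: if the machine halts, (Y) is false.* Under any strategy, the undisturbed trajectory from $x^*$ has $y_i=-z_i=e^{-c_i(t)}$. So $\mathsf{off}$ never holds. At some integer time, $c(t)$ is forbidden. The state is then bad, because $e>2$ and $e^{-1}<0.4$.

*Step 4: if the machine does not halt, (N) is false.* Use the following strategy. Play the machine's run until a sample has some $y_i\ge3$ or $z_i\ge3$. From then on, play $\mathbf 1$.

Always $c(t)\ge0$ and $|b|,|\alpha_i|,|\beta_i|\le\frac12$. The forcing terms of $y_i$ and $z_i$ lie in $[0,1]$. Hence $y_ie^{c_i(t)}$ and $z_ie^{c_i(t)}$ are nondecreasing, and

$$y_i(t)\ge0.9\,e^{-c_i(t)},\qquad z_i(t)\ge-1.1. \tag{12}$$

Up to the switch, each period starts with $|y_i|,|z_i|<3$. Gronwall's inequality then gives $|y_i|,|z_i|\le4e-1<10$ throughout the period. Under the input $\mathbf 1$, these bounds persist. Thus $\Box X$ holds under $L_\varepsilon$.

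If the switch occurs, then by (12) some $y_i+z_i\ge1.9$ at that time. So $\Diamond\,\mathsf{off}$ holds under $L_\varepsilon$.

Otherwise, $c(t)$ interpolates the true run. At every real time, $c_{\rm halt}(t)=0$, and for each pair $(\ell,j)$ either $c_\ell(t)=0$ or $c_j(t)=0$. By (12), the state stays at distance at least $0.5$ from the bad states. So $\Box\,\mathsf{safe}$ holds under $L_\varepsilon$.

An algorithm for Problem 1 would therefore decide whether the machine halts. ∎

**Remark 2.** Neither negative result depends on exact initialization. Both proofs still apply if $X_0$ is enlarged to $X_0+\varepsilon\mathbb B$ in statement (N).

## VI. Examples

**Example 1 (Car).** Consider the bicycle model of [1], with position $(x_1,x_2)$, heading $\psi$, speed $v$ and steering angle $\phi\in[-1,1]$. Its drift can be written as $v\,g_1+v\tan\phi\;g_2$, where

$$g_1=(\cos\psi,\ \sin\psi,\ 0),\qquad g_2=(-\tfrac12\sin\psi,\ \tfrac12\cos\psi,\ 1).$$

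The frame $G=(g_1,g_2)$ models errors in speed and yaw rate, with no sideways slip of the rear wheels. We have $[g_1,g_2]=(\sin\psi,-\cos\psi,0)$ and $\det(g_1,g_2,[g_1,g_2])=1$. So Theorem 2 applies, and one may take $\Delta=1$.

This example also shows that the exponent in Lemma 3 is sharp. Let the car be parked with $\psi(0)=0$, and let $|d|\le s$. The quantity $x_2-\frac12\sin\psi$ has derivative $d_1\sin\psi$, so it changes by at most $s^2T^2/2$ in one period.

**Example 2 (Force disturbances).** Let $q'=v$ and $v'=a(q,v,u)+J(q)^{-1}d$, with $C^2$ data and an invertible inertia matrix $J$. The fields $g_i$ span the velocity directions, and the position component of $[f,g_i]$ is $-J^{-1}e_i$. By Proposition 1, Theorem 2 applies, although the equation $q'=v$ is not perturbed.

## VII. Conclusions

For pointwise independent rational polynomial frames, we have determined when a disturbance gap makes sampled-data temporal logic control decidable for every computable drift. Lipschitz drifts require disturbances in all directions, as assumed in [1]. For $C^2$ drifts, it is necessary and sufficient that the disturbance fields and their first brackets span the state space. Bracket generation alone does not suffice, even for a quadratic system.

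The threshold concerns all drifts at once. As Example 2 shows, a particular drift can supply missing directions, and we do not claim that the spanning condition is necessary for an individual system. An exact criterion for individual systems remains open. So does an efficient construction of the abstraction, since ours enumerates a net of disturbance signals.

## References

[1] J. Liu, "Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications," arXiv:1903.06368, 2019.

[2] P. Tabuada, *Verification and Control of Hybrid Systems*. Springer, 2009.

[3] C. Belta, B. Yordanov, and E. A. Gol, *Formal Methods for Discrete-Time Dynamical Systems*. Springer, 2017.

[4] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," in *Proc. CSL*, 1999.

[5] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," in *Proc. LICS*, 2001.

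[6] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387.

[7] Y. Li and J. Liu, "Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications," arXiv:1802.09082.

[8] J. Liu, "Closing the gap between discrete abstractions and continuous control: Completeness via robustness and controllability," in *Proc. FORMATS*, 2021.

[9] Y. Ait Si, A. Girard, and A. Saoud, "Specification-aware robustness margins for symbolic controllers," arXiv:2606.28143, 2026.

[10] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[11] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, 1966.

[12] A. A. Agrachev and A. V. Sarychev, "Abnormal sub-Riemannian geodesics: Morse index and rigidity," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 13, 1996.

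[13] L. Rifford, *Sub-Riemannian Geometry and Optimal Transport*. Springer, 2014.

[14] R. Montgomery, "Abnormal minimizers," *SIAM J. Control Optim.*, vol. 32, 1994.

[15] A. Agrachev and P. W. Y. Lee, "Continuity of optimal control costs and its application to weak KAM theory," *Calc. Var. Partial Differential Equations*, vol. 39, 2010.

[16] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, "What's decidable about hybrid automata?" *J. Comput. System Sci.*, vol. 57, 1998.

[17] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[18] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Trans. Amer. Math. Soc.*, vol. 138, 1969.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix

### A. Linear temporal logic

Formulas are built from true, false and propositions using $\wedge$, $\vee$, $\mathcal U$ and $\mathcal R$. A proposition holds at time $t$ if it belongs to $L(x(t))$.

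- $\varphi_1\,\mathcal U\,\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'\ge t$ and $\varphi_1$ holds throughout $[t,t')$.
- $\varphi_1\,\mathcal R\,\varphi_2$ holds at $t$ if, for every $t'\ge t$, either $\varphi_2$ holds at $t'$ or $\varphi_1$ holds somewhere in $[t,t')$.

We write $\Diamond\varphi=\text{true}\,\mathcal U\,\varphi$ and $\Box\varphi=\text{false}\,\mathcal R\,\varphi$. A signal satisfies a formula if the formula holds at time $0$. The discrete-time semantics uses integer times.

*Proof of (F1).* We have $L_{\varepsilon+r}(z(t))\subset L_\varepsilon(x(t))$ for all $t$, and every connective is monotone. ∎

*Proof of (F2).* Let $I_j=[j\tau,(j+1)\tau)$. We show by induction that each subformula has, throughout $I_j$, its discrete truth value at $j$. The Boolean cases are immediate.

For $\mathcal U$, let $t\in I_j$. If $t'\in I_l$ is a continuous witness, then $[t,t')$ meets every $I_i$ with $j\le i<l$, so $l$ is a discrete witness. Conversely, a discrete witness $l$ gives the continuous witness $\max(t,l\tau)$. The case of $\mathcal R$ follows by applying this argument to the complemented truth values. ∎

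### B. Proof of Lemma 2

Let $P$ be the set of triples $(x_0,u,W)$, where $x_0\in X$, $u\in U$, and $W:[0,T]\to\mathbb R^k$ is $\delta_1$-Lipschitz with $W(0)=0$. In the uniform metric, $P$ is compact, and it has computable finite nets of rational piecewise linear triples.

Each triple determines a trajectory $x$ with disturbance $W'$. Define

$$F(x_0,u,W)=\max_{t\in[0,T]}\operatorname{dist}(x(t),X)+\max|\det M|,$$

where the second maximum is over all times $t_l$ and fields $Z_l\in\mathcal Z$. If $x$ leaves $X$, the first term is positive. Otherwise $x$ is an arc, and the second term is positive by the spanning condition.

The pair $(x(t),\Phi(t,0))$ solves a system that is affine in $d$. It stays in a known bounded set, on which the coefficients of that system are bounded and Lipschitz, because $f$ and $G$ are $C^2$. The proof of Lemma 1 uses only these properties, so it applies to this pair. Also $\Phi(T,t)=\Phi(T,0)\Phi(t,0)^{-1}$, and the inverse is bounded by Gronwall's inequality. Hence $F$ is Lipschitz on $P$ with a computable constant, and $\min_PF>0$.

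The first derivatives of $f$ and $G$ in $x$ are computable by finite differences. So $F$ can be evaluated to any accuracy at the points of a net, and $\min_PF$ can be approximated to any accuracy. Refine the approximation until it certifies a positive rational lower bound $\Delta$. On arcs the first term of $F$ vanishes, which proves the lemma. ∎
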